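# Recovering High Frequency Seismograms from Low Frequency Helmholtz Solutions by a Sparse Regularization Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a seismogram of arbitrarily large bandwidth can be recovered from Helmholtz solutions at very low frequencies. The velocity may be any real analytic function, or be constant in horizontal layers, in two or three dimensions. We propose an $\ell_0$ regularization model whose atoms are power-logarithmic series with free arrival times. Its data are Helmholtz solutions at one receiver, at frequencies at most $W$, with an arbitrarily small fixed damping and errors at most $e^{-W}$. The model recovers the three times integrated impulse response with error $O(\exp(-cW^\gamma))$. This bound is uniform over sources and receivers, whatever caustics occur. For each fixed source and receiver, a variant of the model has error $O(e^{-cW})$, which is optimal up to the constant $c$. Hence frequencies polylogarithmic in $\Omega/\varepsilon$, and logarithmic for a fixed receiver, determine a seismogram of bandwidth $\Omega$ to accuracy $\varepsilon$. The reconstruction does not use the velocity and takes a number of operations polynomial in $W$. For velocities of finite smoothness, we show that no method converges faster than algebraically.

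## 1 Introduction

This study asks how low the frequencies may be in the frequency domain modeling of a seismogram. A seismogram of bandwidth $\Omega$ is normally synthesized from Helmholtz solutions at frequencies up to $\Omega$, and the highest frequencies dominate the cost. Wu and Xu [26], continuing [18, 25], proposed to compute only the low frequencies and to restore the others by $\ell_0$ regularization under a framelet transform. They proved that their iteration converges to a local minimizer, and their experiments restore good seismograms from a fraction of the band. Their analysis does not bound the distance from that minimizer to the true seismogram. It thus leaves open whether low frequencies determine a seismogram stably, and how many are needed.

Super-resolution theory answers such questions for simpler signals. Finite sums of spikes are treated in [6, 9, 11]. Piecewise smooth functions with separated jumps can be recovered at an algebraic rate [4], and piecewise D-finite functions from their moments [3]. For general analytic functions, stable extrapolation has a short range [10]. A seismogram is harder to describe. Its arrivals have tails and involve fractional powers and logarithms. They merge and change type as the receiver approaches a caustic. For wave fields, Fang, Qian, Zepeda-Núñez and Zhao [13] extract ray directions from a solution at frequency $\sqrt\Omega$, and analyze their method in the absence of caustics. Li and Demanet [17] extrapolate isolated arrivals toward lower frequencies. We know of no earlier error estimate for frequency extrapolation that holds through caustics or reaches logarithmic frequencies.

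Our main result, Theorem 6.3, provides such an estimate. For an analytic or layered velocity, a seismogram of bandwidth $\Omega$ is recovered to accuracy $\varepsilon$ from Helmholtz solutions at frequencies at most

$$
W=C\log^{1/\gamma}(\Omega/\varepsilon)\quad\text{uniformly},\qquad W=C\log(\Omega/\varepsilon)\quad\text{for each fixed source and receiver}.
$$

In the second case the data need only be accurate to a power of $\varepsilon/\Omega$. No assumption is made on the rays or on the separation of arrivals.

The proof has two components. The first shows that the integrated wave kernel is *constructible* in the sense of Cluckers and Miller [7]. It follows that each seismogram is a sum of boundedly many atoms of bounded norm, even near a caustic. This component rests on Hadamard's parametrix [15], the Cagniard-de Hoop formulas [8] and subanalytic preparation [19, 21]. Continuation of prepared functions to complex annuli is a theme of [5], and growth bounds from valency appear in [23]. The second component is a stability estimate for sums of atoms, proved by descending through the scales at which their singularities cluster. Its sharp form combines the classical test of a function against a polynomial with the same signs and a Rolle argument in the manner of [16].

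The paper has eight sections. Section 2 introduces the model, Section 3 proves the sparse representation, and Section 4 gives an algorithm. Section 5 contains the convergence analysis. Section 6 applies it to seismic wavefields, Section 7 proves lower bounds, and Section 8 concludes.

## 2 A Sparse Regularization Model

In this section, we formulate the recovery problem in terms of power moments. Section 6 converts Helmholtz data to this form. For $g\in L^1(0,1)$, let $\mu_n(g):=\int_0^1y^ng(y)\,dy$. We wish to recover a real function $f$ on $[1/2,1]$ from approximations $\tilde\mu_n$ of $\mu_n(f)$, $0\le n\le N$.

**Definition 2.1.** An *event of order $m$* is a function supported in $[1/4,1]$ of the form

$$
\varphi(y)=\mathbf 1_{\{a<s<b\}}\sum_{l=0}^{m-1}\sum_{\alpha\in\mathbb Z/m}p_{\alpha,l}\Big(\frac s{s_\alpha}\Big)^{\alpha}\log^l\frac s{s_\alpha},\qquad s=\pm(y-\theta).
\tag{2.1}
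$$

Here $|\theta|\le3$, $0<b\le2$ and $a/b\in\{0,e^{-1},e^{-2},\dots\}$. We put $s_\alpha:=b$ for $\alpha\ge0$ and $s_\alpha:=a$ for $\alpha<0$. If $a=0$, the terms with $\alpha<0$ are absent. The coefficients are real, and $\|\varphi\|^2:=\sum4^{|\alpha|}p_{\alpha,l}^2$ is finite. We call $\theta$ the *center* of $\varphi$.

Consider functions $g=\varphi_1+\dots+\varphi_J+h$, where the events have a common order $m$ and $h\in L^2(0,1/4)$. We extend $g$ by zero outside $[0,1]$. For such a representation define

$$
\Gamma(g):=J+m+\sum_j\|\varphi_j\|^2+\|h\|_2^2,\qquad \Gamma_0(g):=\Gamma(g)+\sum_j b_j^{-1},
$$

with $\Gamma_0(g):=\infty$ unless all $a_j=0$. A bound on $\Gamma(g)$ or $\Gamma_0(g)$ means that some representation satisfies it. The count $J$ is the $\ell_0$ penalty, and $h$ accounts for the part of the signal that we do not seek. The model is

$$
\min_g\ \Phi(g),\qquad \Phi(g):=\frac{e^{2N}}{N+1}\sum_{n=0}^N|\mu_n(g)-\tilde\mu_n|^2+\Gamma(g).
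\tag{2.2}
$$

Its variant uses $\Gamma_0$ in place of $\Gamma$.

An event of order $m$ is also an event of any order divisible by $m$, with the same norm. Hence $\Gamma(f),\Gamma(g)\le B$ implies $\Gamma(f-g)\le B^2+4B$, and likewise for $\Gamma_0$.

**Lemma 2.2.** Let $\varphi$ be an event with $m,\|\varphi\|^2\le B$, and let $C$ denote constants depending on $B$.

(i) The series in (2.1) is holomorphic on the Riemann surface of $\log s$ for $2a/3<|s|<3b/2$. It is bounded there by $C(1+|\arg s|)^m|s|^{-1/2}$. Its value after $mj$ turns around $s=0$ is a polynomial in $j$ of degree less than $m$.

(ii) The terms with $\alpha<0$ have total $L^1$ norm at most $C(a/b)^{1/(2m)}$.

*Proof.* We have $|p_{\alpha,l}|\le\sqrt B\,2^{-|\alpha|}$. The terms with $\alpha\ge0$ therefore sum to at most $C(1+|\log(s/b)|)^m$. The others sum to at most $C|a/s|^{1/m}(1+|\log(s/a)|)^m$. Both bounds follow. After $mj$ turns, each $s^\alpha$ is unchanged and $\log s$ increases by $2\pi imj$. ∎

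## 3 Sparse Representation of Constructible Functions

In this section, we show that the members of a bounded constructible family have uniformly bounded $\Gamma$.

By subanalytic we mean globally subanalytic. Semialgebraic functions are subanalytic, and so are restrictions of analytic functions to compact boxes. A function is *constructible* if it is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. We use three known facts.

**(F1)** If $F(\lambda,x)$ is constructible and is integrable in $x$ for almost every $\lambda$, then $\int F(\lambda,x)\,dx$ agrees almost everywhere with a constructible function [7, Theorems 1.3 and 1.4′].

**(F2)** Given finitely many subanalytic functions on $X\times(1/4,1)$, the domain splits into finitely many subanalytic pieces with the following property. The fibres of a piece over $\lambda\in X$ are either points, or intervals $a(\lambda)<s<b(\lambda)$ with $s=\pm(y-\theta(\lambda))$ and $a\ge0$. In the second case each given function has the form $A(\lambda)s^{r}H(w)$, where $w=(A_i(\lambda)s^{\rho_i})_i$ is a bounded subanalytic map and $r,\rho_i$ are rational. The function $H$ is analytic and nonzero near the closure $\mathcal K$ of the range of $w$. See [19, 21] and [7, Theorem 2.4].

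**(F3)** The finite members of a subanalytic family of sets have bounded cardinality. Off a closed subanalytic null set, a subanalytic function is analytic and has subanalytic derivatives [12].

The coefficients $A(\lambda)$ in (F2) may be unbounded. The next lemma lets us control a function by its actual size.

**Lemma 3.1.** Let $\mathcal D\subset\mathbb C$ be a domain, $Q\subset\mathcal D$ a compact set, $I\subset\mathcal D$ a segment and $p$ an integer. There is a $C$ such that $\max_Q|F|\le C\sup_I|F|$ for every holomorphic $F$ on $\mathcal D$ that is constant or takes each value at most $p$ times. The constant is invariant under similarities.

*Proof.* Otherwise there are such functions with $\sup_I|F_k|\le1$ and $\max_Q|F_k|\to\infty$. By Montel's theorem on quasi-normal families [20], a subsequence converges locally uniformly off a discrete set, either to $\infty$ or to a holomorphic function. The bound on $I$ excludes the first case, and the maximum principle excludes the second. ∎

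**Proposition 3.2.** Let $F$ be constructible on $X\times(1/4,1)$. There is a $B$ such that $\Gamma(F(\lambda,\cdot))\le B$ for every $\lambda$ with $\|F(\lambda,\cdot)\|_\infty\le1$.

*Proof.* Apply (F2) to all subanalytic functions occurring in $F$, and consider a piece with interval fibres. On it,

$$
F=\sum_jB_j(\lambda)s^{r_j}(\log s)^{l_j}H_j(w),
$$

where the $H_j$ are holomorphic in a complex $\epsilon$-neighborhood of $\mathcal K$. Let $m$ exceed all $l_j$ and be a common denominator of the $r_j$ and $\rho_i$ on all pieces. Fix $\lambda$ and write $F(z)$ for the value at $s=e^z$. For $\log a<x<\log b$,

$$
F(x+\zeta)=\sum_{j,l}d_{j,l}\,e^{r_j\zeta}\zeta^lH_j\big((w_ie^{\rho_i\zeta})_i\big)
\tag{3.1}
$$

with $w\in\mathcal K$ and some real numbers $d_{j,l}$.

The argument of $H_j$ in (3.1) stays within $\epsilon/2$ of $\mathcal K$ on a fixed disc $|\zeta|\le\epsilon'$. Since $w$ is bounded on the piece, we also have $|w_i|\le C(s/b)^{\rho_i}$ if $\rho_i>0$, and $|w_i|\le C(a/s)^{|\rho_i|}$ if $\rho_i<0$. Thus there is a fixed $\Lambda\ge1$ such that the argument stays within $\epsilon/2$ of $\mathcal K$ on the whole strip $|\operatorname{Re}\zeta|\le1$ whenever

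$$
\log a+\Lambda\le x\le\log b-\Lambda.
\tag{3.2}
$$

On the disc, or on a fixed rectangle in the strip, the functions (3.1) form a subanalytic family with parameters $(d,w)$. By (F3), the nonconstant members take each value a bounded number of times. So Lemma 3.1 applies with uniform constants.

Suppose that $a=0$ or $b/a\ge e^{2\Lambda+4}$. Then $b\le3/2$ and $|\theta|\le3$. Put $b':=be^{-\Lambda-1}$. If $a=0$, put $a':=0$. Otherwise choose $a'\in[ae^{\Lambda+1},ae^{\Lambda+2})$ so that $\log(b'/a')$ is an integer.

For $x$ satisfying (3.2), Lemma 3.1 gives $|F(x+i\tau)|\le C$ for $0\le\tau\le2\pi m^2$. Write $F(z)=\sum_{l<m}(z-x)^lF_l(z)$, where the $F_l$ have period $2\pi im$. Interpolation at the points $z+2\pi imj$, $0\le j<m$, bounds each $F_l$ on the line $\operatorname{Re}z=x$. Fourier expansion now gives

$$
F(z)=\sum_{\alpha\in\mathbb Z/m}P_\alpha(z)e^{\alpha z},\qquad \deg P_\alpha<m.
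$$

For every $x$ satisfying (3.2), the polynomials $\zeta\mapsto P_\alpha(x+\zeta)e^{\alpha x}$ have coefficients bounded by $C$.

Take $x=\log b'+1$ for $\alpha\ge0$, and $x=\log a'-1$ for $\alpha<0$. If $a=0$, letting $x\to-\infty$ shows instead that $P_\alpha=0$ for $\alpha<0$. On $a'<s<b'$ we obtain the form (2.1) with $|p_{\alpha,l}|\le Ce^{-|\alpha|}$. This is an event of bounded norm.

What remains of any fibre consists of at most two intervals on which $s$ varies by a bounded factor. Cut them into boundedly many intervals $[y_1-b'',y_1+b'']$, each so short that the disc $|y-y_1|<4b''$ corresponds to a subset of $|\zeta|<\epsilon'$. By Lemma 3.1, $|F|\le C$ for $|y-y_1|\le3b''$. The Taylor series at $y_1$ then represents $F$ by two events of bounded norm with $a=0$. ∎

**Lemma 3.3.** The set of sums of events with $\Gamma\le B$ is closed in $L^1$. Moreover, $\Gamma(f)<\infty$ implies $\Gamma_0(f)<\infty$.

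*Proof.* Pass to a subsequence along which $m$, $J$ and the signs are constant, and the centers, radii and individual coefficients converge. Each ratio $a/b$ may be assumed constant or tending to zero. By Lemma 2.2, an event with $b\to0$ tends to zero in $L^1$, and so do the terms with $\alpha<0$ when $a/b\to0$. The remaining terms converge in $L^1$, by the geometric bound on the coefficients and Lemma 2.2(i). The value of $\Gamma$ does not increase in the limit.

An event with $a>0$ extends analytically past the ends of its support. It is therefore a finite sum of Taylor pieces with $a=0$. ∎

## 4 An Algorithm for the Model

In this section, we find a point at which $\Phi$ is bounded independently of $N$, which is all that the convergence analysis requires. We count operations on real numbers, including the extraction of real roots of univariate polynomials.

Fix $m$, $J$, the signs and the ratios $\kappa_j=a_j/b_j$, and retain the exponents $|\alpha|\le2N$. Substituting $y=\theta\pm bx$ shows that the $n$-th moment of each term of (2.1) is a polynomial of degree at most $n+1$ in $(\theta,b)$, with explicit coefficients. Let $\mathbf K$ be the matrix of these moments, with columns multiplied by $2^{-|\alpha|}$. Let $\mathbf H$ be the Gram matrix of $1,y,\dots,y^N$ on $(0,1/4)$.

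Minimization over the coefficients and $h$ is a ridge regression. Its value is

$$
J+m+\tilde\mu^\top\big((N+1)e^{-2N}\mathbf I+\mathbf H+\mathbf K\mathbf K^\top\big)^{-1}\tilde\mu.
\tag{4.1}
$$

This is a rational function of degree $O(N^2)$ in the $2J$ variables $\theta_j,b_j$. The constraints on these variables are linear.

**Algorithm.** For $\Lambda=1,2,\dots$, run through all $m,J\le\Lambda$, all signs, and all $\kappa_j\in\{0,e^{-1},\dots,e^{-2mN}\}$. Stop as soon as there are admissible $\theta_j,b_j$ for which (4.1) is less than $\Lambda$. Return the corresponding regression solution $\tilde f$. In the $\Gamma_0$ variant, take $\kappa_j=0$ and add $\sum b_j^{-1}$ to (4.1).

**Proposition 4.1.** Suppose that $\Gamma(f)\le B$ and $|\tilde\mu_n-\mu_n(f)|\le Be^{-N}$ for $0\le n\le N$, where $N\ge2$. Then the algorithm stops after at most $N^C$ operations with $\Phi(\tilde f)\le C$, where $C$ depends only on $B$. The same holds for $\Gamma_0$.

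*Proof.* In a representation of $f$, delete the terms with $|\alpha|>2N$. If an event has $0<a/b<e^{-2mN}$, also delete its terms with $\alpha<0$ and increase $a$ to $be^{-2mN}$. By Lemma 2.2 and the coefficient bound, these changes have $L^1$ norm at most $Ce^{-N}$. The resulting function is among the candidates and has $\Phi\le C$. So the algorithm stops at a bounded $\Lambda$.

Up to that level there are $N^{O(1)}$ discrete choices. Each leads to boundedly many polynomial inequalities of degree $O(N^2)$ in boundedly many variables. Such a system can be decided, and a solution found, in $N^{O(1)}$ operations [2]. ∎

## 5 Convergence Analysis

In this section, we prove that a sum of events with small moments is small. Throughout, $B$ is an integer and

$$
\Gamma(g)\le B,\qquad |\mu_n(g)|\le e^{-N}\quad(0\le n\le N).
\tag{5.1}
$$

Positive constants $C,c$ depend only on $B$ unless stated otherwise.

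Let $\Sigma$ consist of $0$, $1/4$, $1$, the centers of the events and the endpoints of their supports. Write $\operatorname{dist}(y)$ for the distance from $y$ to $\Sigma$. Lemma 2.2 gives $\|g\|_1\le C$ and the following fact.

**(A)** For $y\in(1/4,1)\setminus\Sigma$, the function $g$ extends holomorphically to the closed disc of radius $\operatorname{dist}(y)/4$ about $y$, and is bounded there by $C\operatorname{dist}(y)^{-1/2}$.

Put $\nu:=2(3B+3)^2+1$, $\varrho:=1/(8\nu+4)$ and $\ell_r:=\lceil\log(e/r)\rceil$. For $\tau\ge1/4$ and $0\le M\le N$, let $\mathcal E(\tau,r,M)$ denote the statement

$$
|g(y)|\le e^{-M}\quad\text{for all }y\in[\tau,1]\text{ with }\operatorname{dist}(y)\ge r.
$$

We decrease $r$ in at most $\nu$ steps. At scales where points of $\Sigma$ cluster we use the moments. Between these scales we use analytic continuation.

We first construct a polynomial that isolates one cluster.

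**Lemma 5.1.** Let $0<r\le1$, $2\le D\le D_0/r$ and $H:=16D^2$. Assume $\mathcal E(\tau,Dr,M)$. Fix $y_0\in[\tau+\varrho,1]$ and write $y=y_0+r\xi$. There is a polynomial $w(\xi)\ge0$ such that

$$
w\le e^{-\xi^2/H^2}\ \ \text{if }|\xi|\le H\text{ and }y\in[0,1],\qquad w\ge e^{-C\xi^2}\ \ \text{if }|\xi|\le1/8,
$$

and

$$
\Big|\int_{|\xi|\le H}g(y_0+r\xi)P(\xi)w(\xi)^n\,d\xi\Big|\le Cr^{-1}H^{-n}.
\tag{5.2}
$$

Inequality (5.2) holds whenever $1\le n\le cM/\ell_r$, $\deg P\le n$ and $|P(\xi)|\le\max(H,|\xi|)^n$ on $\mathbb R$. The constants may also depend on $D_0$.

*Proof.* Express the points of $\Sigma$ in the coordinate $\xi$. Let $\xi_1\le\dots\le\xi_k$ be those of their absolute values that exceed $H-D$, and put $\xi_0:=H$. With an integer $A$ to be chosen, define

$$
w(\xi):=(1-r^2\xi^2)^{2A\ell_r}\prod_{j=0}^k(1-\xi^2/\xi_j^2)^{2\cdot8^j}.
$$

For $|\xi|\le H$ and $y\in[0,1]$, every factor has modulus at most one, and the factor $j=0$ gives the upper bound. The lower bound follows from $r^2\ell_r\le2$.

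Suppose that $y\in[0,1]$, $|\xi|>H$ and $\operatorname{dist}(y)<Dr$. Then $\big||\xi|-\xi_j\big|<D$ for some $j\ge1$, so

$$
|1-\xi^2/\xi_j^2|\le4D/|\xi|\le|\xi|^{-1/2}.
$$

The quantity $|1-\xi^2/\xi_i^2|$ is at most $1$ for $i>j$ and at most $\xi^2$ for $i<j$. Since $4\sum_{i<j}8^i-8^j\le-4$, we obtain $w\le|\xi|^{-4}$. Hence $|P|w^n\le H^{-3n}$ at these points.

On all of $[0,1]$,

$$
|P|w^n\le e^{C_1n\ell_r}\big(1-(y-y_0)^2\big)^{2An\ell_r},
$$

where $C_1$ is independent of $A$. Choose $A$ so large that this is at most $H^{-n}$ for $y<\tau$. For $y\ge\tau$ with $\operatorname{dist}(y)\ge Dr$, we have $|gP|w^n\le e^{C_1n\ell_r-M}\le H^{-n}$ if $c$ is small. Thus the region $|\xi|>H$ contributes at most $CH^{-n}$ to $\int gPw^n\,dy$.

Finally, $Pw^n$ has degree at most $Cn\ell_r\le N$ in $y$. By Bernstein's inequality, a polynomial of degree $k$ bounded by one on $[0,1]$ has coefficients of total modulus at most $12^k$. So (5.1) gives $|\int_0^1gPw^n\,dy|\le e^{Cn\ell_r-N}\le H^{-n}$. Subtracting the outer region and using $d\xi=dy/r$ proves (5.2). ∎

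The next lemma decreases the radius by a bounded factor.

**Lemma 5.2.** Fix $D\ge2$. If $0<r\le1$ and $\mathcal E(\tau,Dr,M)$ holds, then

$$
|g(y_0)|\le Cr^{-1}\exp(-cM/\ell_r)
$$

for $y_0\in[\tau+\varrho,1]$ with $\operatorname{dist}(y_0)\ge r$. The constants may depend on $D$.

*Proof.* By (A), the function $V(\xi):=cr^{1/2}g(y_0+r\xi)$ is holomorphic and bounded by one for $|\xi|\le1/4$. Let $P$ be its Taylor polynomial of degree $K\ge1$. Then $|V-P|\le2^{-K}$ for $|\xi|\le1/8$, and $|P(\xi)|\le\max(H,|\xi|)^{2K}$ on $\mathbb R$.

Take $n=C'K\ge2K$, with $C'$ so large that $|P|w^n\le2^{-K}$ for $1/8\le|\xi|\le H$ and $y\in[0,1]$. If $n\le cM/\ell_r$, then (5.2) and $\|g\|_1\le C$ yield

$$
\int_{-1/8}^{1/8}V^2w^n\,d\xi\le Cr^{-1/2}2^{-K}.
$$

We have $|V'|\le8$ on this interval. Hence $|V|\ge|V(0)|/2$ and $w^n\ge c$ for $|\xi|\le|V(0)|/(16\sqrt n)$. The integral is therefore at least $c|V(0)|^3/\sqrt n$, and $|g(y_0)|\le Cr^{-1}e^{-cK}$.

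Take the largest permitted $K$. If none is permitted, the assertion follows from (A). ∎

To remove the loss of $\ell_r$ when $\Gamma_0$ is bounded, we count zeros.

**Lemma 5.3.** Let $I$ be an interval containing none of $\theta_1,\dots,\theta_J$, and let

$$
F(y)=Q_0(y)+\sum_{j\le J}\ \sum_{0\le k,l<m}Q_{jkl}(y)|y-\theta_j|^{k/m}\log^l|y-\theta_j|,
$$

with real polynomials of degree at most $K\ge1$. Then $F$ vanishes identically or has at most $C(J,m)K$ zeros in $I$.

*Proof.* Consider more generally $F=\sum_i\omega_i\sum_{l<l_i}Q_{il}\log^l|y-\theta_{j(i)}|$, where each $\omega_i$ is a product of real powers of the $|y-\theta_j|$. We use induction on $\sum l_i$. We may assume that $Q:=Q_{1,l_1-1}$ is not zero. The function

$$
F_1:=Q^2\prod_j(y-\theta_j)\cdot\Big(\frac F{\omega_1Q}\Big)'
$$

has the same form, with $l_1$ lowered by one and degrees at most $2K+J$. If $F_1\equiv0$, then $F$ is a constant multiple of $\omega_1Q$. Otherwise Rolle's theorem shows that $F$ has at most $2K+1$ more distinct zeros than $F_1$. ∎

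**Lemma 5.4.** Suppose also that $\Gamma_0(g)\le B$. There are $\eta,r_0\in(0,1)$, depending only on $B$, with the following property. If $r\le r_0$ and $\mathcal E(\tau,r^{1-\eta},M)$ holds, then $|g(y_0)|\le r^{-C}e^{-cM}$ for $y_0\in[\tau+\varrho,1]$ with $\operatorname{dist}(y_0)\ge r$.

*Proof.* Take $D=r^{-\eta}$ with $\eta\le1/8$. For small $r_0$, the interval $Z:=\{|y-y_0|\le rH\}$ lies in $(1/4,\infty)$ and has radius at most $r^{1/2}$.

For $K\ge1$, we approximate on $Z$ each event that meets $Z$, keeping its indicator function. If its center is within $r^{1/4}$ of $y_0$, retain the terms with $\alpha<K$. Since $b\ge1/B$, the $L^1(Z)$ error is at most $C(Cr^{1/4})^K$. Otherwise use its Taylor polynomial of degree $K-1$ at a point of its support in $Z$. Lemma 2.2 gives the same error bound. For small $r_0$, the sum $g_K$ satisfies

$$
\|g-g_K\|_{L^1(Z)}\le r^{K/8}.
$$

Apply Lemma 5.3 between consecutive points of $\Sigma$. We obtain an integer $C_2$ and a polynomial $P=\pm\prod_{i\le k}(\xi-t_i)$ with $k\le C_2K$, $|t_i|\le H$ and $Pg_K\ge0$ on $Z$. Note that $|P|\le\max(H,|\xi|)^{2C_2K}$.

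Put $\eta:=1/(96C_2)$ and $n:=3C_2K$. For small $r_0$ we have $r^{-2\eta}\le H\le r^{-3\eta}$. Therefore $H^{2C_2K}\le r^{-K/16}$ and $H^{-n}\le r^{K/16}$. Since $|gP|\le gP+2|g-g_K||P|$, inequality (5.2) gives

$$
\int_{|\xi|\le H}|gP|w^n\,d\xi\le Cr^{-1}r^{K/16},
$$

provided that $n\le cM/\ell_r$.

On $[-1/8,1/8]$ we have $w^n\ge e^{-CK}$. By Pólya's inequality, $|P|\ge64^{-k}$ outside a real set of measure at most $1/16$. Define $V$ as in Lemma 5.2. After decreasing $r_0$, we conclude that $|V|\le Cr^{-1}r^{K/32}$ on a compact subset of $[-1/8,1/8]$ of measure at least $1/16$.

This subset has capacity at least $1/64$, so its harmonic measure at $0$ in the disc $|\xi|<1/4$ is bounded below [22]. The two-constants theorem gives $|g(y_0)|\le r^{-C+cK}$. Take the largest permitted $K$, or use (A) if there is none. ∎

We next cross a range of scales in which no clustering occurs. Call a pair $(r,R)$ with $0<2r\le R\le\varrho/2$ *clean* if no distance between two points of $\Sigma$ lies in $[r/100,100R]$.

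**Lemma 5.5.** If $(r,R)$ is clean and $\mathcal E(\tau,R,M)$ holds, then

$$
|g(y)|\le Cr^{-1}\exp\Big(-cM\,\frac{\log(\operatorname{dist}(y)/r)}{\log(R/r)}\Big)
$$

for $y\in[\tau+\varrho,1]$ with $r\le\operatorname{dist}(y)\le R$.

*Proof.* Let $y_*\in\Sigma$ be nearest to $y$, and put $F(z):=g(y_*\pm e^z)$, with the sign of $y-y_*$. Every point of $\Sigma$ is within $r/100$ of $y_*$ or farther than $100R$ from it. So the same events are present for all real $z$ with $r/2<e^z<4R$.

Consider such an event on the strip $r/2<|e^z|<4R$.

- If its center is within $r/100$ of $y_*$, then $a\le r/50$, $b\ge99R$ and $|s-e^z|\le r/100$. Thus $a<|s|<b$, and $\log s-z$ is bounded and $2\pi i$-periodic.
- If its center is far from $y_*$, then $s$ stays within $8R$ of a real value $s_0\in(a,b)$ with $s_0\ge96R$. The event is then a single-valued function of $e^z$.

By Lemma 2.2, $F$ is holomorphic in the strip and $|F(z)|\le Cr^{-1/2}(1+|\operatorname{Im}z|)^m$. Moreover, $F(z+2\pi imj)$ is a polynomial in $j$ of degree less than $m$.

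By hypothesis, $|F|\le e^{-M}$ on $[\log R,\log2R]$. Apply the two-constants theorem in the rectangle $\log(R/2)<\operatorname{Re}z<\log4R$, $|\operatorname{Im}z|<2\pi m^2+1$. It gives $|F|\le Cr^{-1/2}e^{-cM}$ for $\operatorname{Re}z=\log R$ and $0\le\operatorname{Im}z\le2\pi m^2$. Interpolation in $j$ extends this bound to the whole line, with an extra factor $C(1+|\operatorname{Im}z|)^m$.

Now apply the three-lines theorem to $F(z)/(z-\log r+1)^m$ on $\log r\le\operatorname{Re}z\le\log R$. Since $(1+\log(R/r))^m\le Cr^{-1/2}$, the result follows. ∎

**Theorem 5.6.** There are $C,c,\gamma>0$, depending only on $B$, such that (5.1) implies

$$
\|g\|_{L^1(1/2,1)}\le C\exp(-cN^\gamma).
$$

If also $\Gamma_0(g)\le B$, this holds with $\gamma=1$.

*Proof.* We may assume that $N$ is large. Put $D_1:=4\cdot10^4$. Fix $r_0\le\varrho/2$. For the second assertion, take $r_0$ small enough for Lemma 5.4 and such that $r_0^{-\eta}\ge D_1$.

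The statement $\mathcal E(1/4,2,N)$ is vacuously true. Lemma 5.2 with $D=2/r_0$ therefore gives $\mathcal E(1/4+\varrho,r_0,cN-C)$.

Let $L>\log(1/r_0)$. Cut $[e^{-L},r_0]$ at the points $\delta/200$ and $200\delta$, where $\delta$ runs over the distances between points of $\Sigma$. This gives at most $\nu$ intervals $[r,R]$. Each has $R/r\le D_1$ or is clean. We cross them in decreasing order, passing from $\mathcal E(\tau,R,M)$ to $\mathcal E(\tau+2\varrho,r,M')$.

If $R/r\le D_1$, use Lemma 5.2. Otherwise use Lemma 5.5 to reach the radius $2r$, and then Lemma 5.2. In either case we may take $M'=cM/L^2-CL$. At the end, $\tau\le1/2$ and

$$
M\ge N/(CL)^{2\nu+1}-CL.
$$

Choose $L=cN^{1/(2\nu+2)}$ with $c$ small. Then all intermediate values of $M$ are positive, and the last is at least $L$. By Lemma 2.2, the set $\operatorname{dist}(y)<e^{-L}$ contributes at most $Ce^{-L/2}$ to the $L^1$ norm. This proves the first assertion.

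Now suppose that $\Gamma_0(g)\le B$. If $R\le r^{1-\eta}$, use Lemma 5.4. Otherwise the interval is clean. For $r^{1-\eta}\le\operatorname{dist}(y)\le R$, the quotient of logarithms in Lemma 5.5 is at least $\eta$. So we may use that lemma to reach the radius $r^{1-\eta}$, and then apply Lemma 5.4. In both cases $M'=cM-CL$ is permitted. The final value is at least $cN-CL$, and we choose $L$ to be a small multiple of $N$. ∎

**Corollary 5.7.** Under the hypotheses of Proposition 4.1, the algorithm satisfies $\|f-\tilde f\|_{L^1(1/2,1)}\le C\exp(-cN^\gamma)$. For the $\Gamma_0$ variant this holds with $\gamma=1$.

*Proof.* The penalty of $f-\tilde f$ is bounded, and its moments of order at most $N$ are $O(\sqrt N e^{-N})$. Apply Theorem 5.6 with $\lfloor N/2\rfloor$ in place of $N$. ∎

## 6 Applications to Seismic Wavefield Modeling

In this section, we verify the hypotheses of Corollary 5.7 for the acoustic equation

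$$
v^{-2}\partial_t^2u-\Delta u=q(t)\delta(x-x_s)\quad\text{in }\mathbb R^d,\qquad u=0\ \text{ for }t<0,
\tag{6.1}
$$

where $d\in\{2,3\}$. We assume that $0<v_{\min}\le v\le v_{\max}$ and that

**(V)** $v$ is real analytic on $\mathbb R^d$, or is constant in each of finitely many horizontal layers.

Fix a recording time $T>0$ and a number $\rho>0$. Let $X$ be the set of sources and receivers $(x_s,x_r)$ with $|x_s|,|x_r|<1/\rho$ and $|x_s-x_r|>\rho$.

The operator $\mathcal A:=-v^2\Delta$, with domain $H^2$, is nonnegative and self-adjoint in $L^2(v^{-2}dx)$. We take kernels with respect to this measure. The impulse response $G$ is the kernel of $S(t):=\mathbf 1_{t\ge0}\sin(t\sqrt{\mathcal A})/\sqrt{\mathcal A}$.

For $\operatorname{Re}\zeta>0$, the Laplace transform $\widehat G(\zeta)$ of the response at $x_r$ is the value there of the $L^2$ solution of

$$
-\Delta\widehat u+\zeta^2v^{-2}\widehat u=\delta(x-x_s).
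$$

For $\zeta=\sigma+i\omega$, this is the Helmholtz equation at frequency $\omega$ with damping $\sigma$.

Let $\mathcal I$ denote integration in time from zero, and put $U:=\mathcal I^3G$. For a wavelet $q\in C^3$ vanishing on $t\le0$, the seismogram is $u(x_r,\cdot)=q'''*U$.

**Proposition 6.1.** The function $U$ is continuous on $[0,\infty)\times X$, and $|U|\le C(1+t)^4$. On $(0,2T)\times X$ it agrees almost everywhere with a constructible function.

*Proof.* Since $d\le3$, the operator $(1+\mathcal A)^{-1}$ maps $L^2$ boundedly into the bounded Hölder continuous functions. It follows that $F(\sqrt{\mathcal A})$ has a bounded continuous kernel if $F(\lambda)=O((1+\lambda)^{-4})$. If $F(\lambda)=O((1+\lambda)^{-2})$, its kernel is locally square integrable. In particular, $G_1:=\mathcal IG$ is locally integrable.

Choose a small $t_0\le\rho/v_{\max}$. Let $\psi$ be a $C^6$ piecewise polynomial that equals one on $[0,t_0/2]$ and zero on $[t_0,\infty)$. By finite speed of propagation, $U$ agrees on $X$ with the kernel of $\mathcal I^3((1-\psi)S)$. Three integrations by parts bound the symbol of this operator by $C(1+t)^4(1+\lambda)^{-4}$. This proves the first assertion.

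All propagation relevant to the second assertion takes place in a fixed ball. On this ball, $G_1$ is almost everywhere constructible for $t<t_0$ if $t_0$ is small. We check this in the two cases of (V).

For analytic $v$, the Hadamard series converges near the diagonal [14, 15, 27]. Let $\mathsf r$ be the travel time distance, whose square is analytic there. For $0<t<t_0$,

$$
G=A_1(t^2-\mathsf r^2)^{-1/2}\mathbf 1_{t>\mathsf r}\quad(d=2),\qquad G=A_1\delta(t^2-\mathsf r^2)+A_2\mathbf 1_{t>\mathsf r}\quad(d=3),
$$

where $A_1,A_2$ are analytic in time and in both space variables. Fact (F1) applies.

For layered $v$, a wave meets at most one interface in time $t_0$. So $G$ is given by the Cagniard-de Hoop formulas for two half-spaces [1, Chapter 6], [8]. For $d=2$, they express $G$ as a semialgebraic function. For $d=3$, they express $G_1$ as a semialgebraic direct wave plus one-dimensional integrals of semialgebraic functions. Again (F1) applies.

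We now pass to long times. Put $E:=\psi S$ and $R:=\psi''S+2\psi'\partial_tS$. Then $(\partial_t^2+\mathcal A)E=\delta(t)\mathrm{Id}+R$, so $E=S+S*R$. Since $R$ vanishes for $t<t_0/2$, there is a $j_0\ge1$ such that $S=\sum_{j\le j_0}(-1)^jE*R^{*j}$ for $t\le2T$. With $k:=4j_0+1$, this gives

$$
\mathcal I^kS=\sum_{j=0}^{j_0}(-1)^j\,\mathcal I^{k-4j-1}\big[(\mathcal IE)*(\mathcal I^4R)^{*j}\big].
\tag{6.2}
$$

The kernel of $\mathcal IE$ is $\psi G_1-\mathcal I(\psi'G_1)$, which is locally integrable. After integration by parts, the kernel of $\mathcal I^4R$ is a time integral of $G_1$ over $(0,t_0)$ against a piecewise polynomial. Both are almost everywhere constructible by (F1). The second is also bounded, because four integrations by parts show that its symbol is $O((1+\lambda)^{-4})$.

Thus the kernel of each term of (6.2) is an integral, over a bounded set, of one integrable factor and several bounded factors. By Fubini's theorem and (F1), $\mathcal I^{k-3}U$ is almost everywhere constructible. By (F3), so is its derivative $U$. ∎

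Put $\beta:=(\log2)/T$ and $f(y):=U(-\beta^{-1}\log y)$. The intervals $[1/2,1]$ and $[1/4,1]$ correspond to $[0,T]$ and $[0,2T]$.

The logarithm is subanalytic on $[1/4,1]$. Propositions 6.1 and 3.2 therefore bound the penalty of the restriction of $f$ to $[1/4,1]$ for almost every pair in $X$. Continuity and Lemma 3.3 extend the bound to every pair. On $(0,1/4)$ we take $h=f$, which is bounded in $L^2$. Hence

$$
\sup_X\Gamma(f)<\infty,\qquad \Gamma_0(f)<\infty\ \text{ for each pair in }X.
\tag{6.3}
$$

The moments are

$$
\mu_n(f)=\beta\,\widehat G(s_n)/s_n^3,\qquad s_n:=(n+1)\beta.
\tag{6.4}
$$

They can be computed from $N+1$ positive definite Helmholtz problems. The next lemma obtains them from the oscillatory problems used in frequency domain modeling.

Fix any damping $0<\sigma\le\beta/2$. For an integer $W$, put $\zeta_j:=\sigma+ij/W$. The data are numbers $d_j$ with

$$
|d_j-\widehat G(\zeta_j)|\le e^{-W},\qquad 0\le j\le W^2.
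\tag{6.5}
$$

We set $d_{-j}:=\overline{d_j}$ for $j>0$.

**Lemma 6.2.** There is an $A=A(\sigma,T)$ such that, for $N\ge2$, $W\ge AN$ and $0\le n\le N$, the numbers

$$
\tilde\mu_n:=\operatorname{Re}\frac\beta{2\pi W}\sum_{|j|\le W^2}\frac{d_j}{\zeta_j^3(s_n-\zeta_j)}\Big(\frac{s_n+N}{\zeta_j+N}\Big)^N
\tag{6.6}
$$

satisfy $|\tilde\mu_n-\mu_n(f)|\le Ce^{-N}$, uniformly on $X$.

*Proof.* The Laplace transform $\widehat U=\widehat G/\zeta^3$ is holomorphic and uniformly bounded for $\operatorname{Re}\zeta\ge\sigma/2$. By Cauchy's formula,

$$
\widehat U(s_n)=\frac1{2\pi}\int_{\mathbb R}\frac{\widehat U(\zeta)}{s_n-\zeta}\Big(\frac{s_n+N}{\zeta+N}\Big)^Nd\omega,\qquad\zeta=\sigma+i\omega.
$$

For $|\operatorname{Im}\omega|\le\sigma/2$, the integrand is holomorphic and bounded by $C\big(C_TN/\max(N,|\operatorname{Re}\omega|)\big)^N$, where $C_T:=1+2\beta$.

The trapezoidal rule with step $1/W$ therefore has error at most $CNC_T^Ne^{-\pi\sigma W}$ [24]. Omitting the nodes with $|\omega|>W$ costs at most $CN(C_T/A)^{N-1}$. The errors in the data cost at most $CWC_T^Ne^{-W}$. For large $A$, each of these is at most $Ce^{-N}$. ∎

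We can now state the main theorem. Given the data (6.5), put $N:=\lfloor W/A\rfloor$, compute (6.6), run the algorithm of Section 4, and set $\widetilde U(t):=\tilde f(2^{-t/T})$. This procedure uses only the data, $W$, $T$ and $\sigma$.

**Theorem 6.3.** Let $v$ satisfy (V), and let $W\ge2A$.

(i) There are $C,c,\gamma>0$, depending only on $v,T,\rho,\sigma$, with the following property. For every pair in $X$ and all data satisfying (6.5), the procedure takes at most $W^C$ operations and

$$
\|U-\widetilde U\|_{L^1(0,T)}\le C\exp(-cW^\gamma).
$$

(ii) For every pair in $X$, there are $C,c>0$ such that, for all data satisfying (6.5), the $\Gamma_0$ variant takes at most $W^C$ operations and

$$
\|U-\widetilde U\|_{L^1(0,T)}\le Ce^{-cW}.
$$

In both cases, every $C^3$ wavelet vanishing on $t\le0$ satisfies

$$
\sup_{0\le t\le T}\big|u(x_r,t)-(q'''*\widetilde U)(t)\big|\le\|q'''\|_\infty\,\|U-\widetilde U\|_{L^1(0,T)}.
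$$

*Proof.* By (6.3) and Lemma 6.2, Proposition 4.1 and Corollary 5.7 apply. In (i) they apply with one $B$ for all pairs. The substitution $y=2^{-t/T}$ changes the $L^1$ norm by a bounded factor. The last inequality follows from $u=q'''*U$. ∎

For a wavelet $q(t)=q_0(\Omega t)$ of frequency scale $\Omega\ge2$, we have $\|q'''\|_\infty=O(\Omega^3)$. This gives the two choices of $W$ stated in the introduction. The same reconstruction $\widetilde U$ serves all wavelets. By (6.4), the theorem also holds with $N$ in place of $W$ if the data are the $N+1$ values $\widehat G(s_n)$, each known to within $e^{-N}$.

## 7 Lower Bounds

In this section, we show that the rate in Theorem 6.3(ii) is optimal, and that finite smoothness cannot replace (V). We take $d=3$ and write $\ell:=|x_s-x_r|$.

**Proposition 7.1.** Let $v\equiv1$, and consider any deterministic method that reconstructs $U$ from the data (6.5). For almost every $\ell\in(T/4,T/2)$ and all sufficiently large $W$, there are admissible data for which its $L^1(0,T)$ error exceeds $e^{-2W}$.

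*Proof.* Here $\widehat G(\zeta)=e^{-\zeta\ell}/(4\pi\ell)$ and $U_\ell(t)=(t-\ell)_+^2/(8\pi\ell)$. Round $\ell$ to a grid of spacing $ce^{-W}/W$, and supply the exact data of the rounded offset. These data satisfy (6.5), and they lead to at most $CWe^W$ different outputs.

Since $\|U_\ell-U_{\ell'}\|_{L^1(0,T)}\ge c|\ell-\ell'|$, the offsets with error at most $e^{-2W}$ lie in a set of measure at most $CWe^{-W}$. The Borel-Cantelli lemma completes the proof. ∎

**Proposition 7.2.** Fix an integer $k\ge0$ and a pair with $0<\ell<T$. For any $n$ frequencies $\zeta_1,\dots,\zeta_n$ with positive real parts, there are two smooth velocities $v_\pm$ with $\|v_\pm^{-2}-1\|_{C^k}\le1/2$ that have the same values $\widehat G(\zeta_j)$, while

$$
\|U_+-U_-\|_{L^1(0,T)}\ge cn^{-k-6}.
$$

*Proof.* Put $K:=2n+1$. Choose $K$ disjointly supported translates $\chi_j$ of a fixed bump rescaled to width $c/K$, all in a fixed compact subinterval of $(\ell,T)$. For a unit vector $a\in\mathbb R^K$, let $\phi:=\epsilon\sum a_j\chi_j$, where $\epsilon:=c_0K^{-k-5}$. Define

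$$
v^{-2}:=1+p,\qquad p(x):=\phi'(|x-x_s|+|x-x_r|).
$$

The $C^k$ bound holds for small $c_0$. The data depend continuously on $a$ and lie in $\mathbb R^{2n}$. By the Borsuk-Ulam theorem, some pair $\pm a$ gives the same data.

On $\operatorname{Re}\zeta=1$, the operator $(\zeta^2v^{-2}-\Delta)^{-1}$ has norm at most $C/|\zeta|$, and the free Green function is bounded in $L^2$. Applying the resolvent identity twice gives

$$
\widehat G_p-\widehat G_0=-\zeta^2\int\frac{p(x)e^{-\zeta(|x-x_s|+|x-x_r|)}}{16\pi^2|x-x_s||x-x_r|}\,dx+O(|\zeta|^3\|p\|_\infty^2).
$$

In prolate spheroidal coordinates, the first term equals $-\zeta^3\widehat\phi(\zeta)/(8\pi)$. Thus $\widehat U_+-\widehat U_-=-\widehat\phi/(4\pi)+O(\epsilon^2K^2)$. Parseval's identity yields

$$
\Big|\int(U_+-U_-)\phi\,dt\Big|\ge\frac{\|\phi\|_2^2}{4\pi}-C\epsilon^2K^2\|\phi\|_{C^2}\ge c\epsilon^2/K-C\epsilon^3K^4.
$$

For small $c_0$ the first term dominates. Division by $\|\phi\|_\infty\le C\epsilon$ proves the result. ∎

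## 8 Conclusions

For analytic and horizontally layered media, we have proved that low frequency Helmholtz solutions determine a seismogram far beyond the computed band. The frequencies needed are polylogarithmic in the target bandwidth, uniformly through all caustics, and logarithmic for each fixed source and receiver. This justifies the strategy proposed in [26], for a model in which events with free arrival times replace the fixed framelet. On a bounded set of $C^k$ velocities, no method has such a guarantee.

The result has several limits. The constants and the exponent $\gamma$ come from compactness arguments and are not explicit. The data must be accurate to $O(W)$ digits, and the damping must be positive. The operation count excludes the Helmholtz solves, and the algorithm has not been tested numerically. We do not know whether $\gamma=1$ holds uniformly over receivers. Media with curved interfaces, where diffraction occurs, also remain open.
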